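# The Price of $m$ Linear Constraints in Accelerated Proximal Point Algorithms: Nearly Tight Bounds for Deterministic Methods with Bounded Parameters

Claude

*Autonomous unpublished manuscript*

Güler's accelerated proximal point algorithm has error $O(R^2/(\beta k^2))$ after $k$ steps of size $\beta$, where $R$ bounds the initial distance to a solution. We determine, up to logarithmic factors, what remains of this rate under $m$ linear equality constraints. The objective is accessed through exact proximal augmented Lagrangian subproblems with bounded step and bounded penalty. For deterministic methods in high dimension, the answer is $mR^2/(\beta k^2)$.

The main result is a lower bound. Fix any constraint matrix of full row rank with at least $m+4k$ columns, and let $k$ exceed an explicit threshold that is polynomial in $m$ and in the scale of the data. Then every deterministic method has error at least $c\,mR^2/(\beta k^2\ln^6k)$ on some piecewise linear objective. An algorithm with fixed parameters matches this bound up to logarithms. The lower bound also applies to deterministic first-order methods for smooth saddle point problems with an $m$-dimensional dual variable.

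## 1. Introduction

The proximal point algorithm (PPA) goes back to Martinet [1] and Rockafellar [2]. Güler [3] combined it with Nesterov's acceleration [4]. With a constant step $\beta$ and a starting point within distance $R$ of a minimizer, his method satisfies
$$f(x_k)-f^*=O\!\left(\frac{R^2}{\beta k^2}\right).\tag{1}$$
This rate is optimal, and the optimal constant is known [5].

We study the linearly constrained problem
$$\text{(P)}\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax=b,\tag{2}$$
where $f$ is proper, lower semicontinuous and convex, and $A\in\mathbb R^{m\times n}$. Let
$$\mathcal L_\sigma(x,\lambda)=f(x)-\langle\lambda,Ax-b\rangle+\tfrac\sigma2\|Ax-b\|^2 .$$
The counterpart of a proximal step is the subproblem of the proximal method of multipliers [2]:
$$x^+(z,\lambda)=\operatorname*{argmin}_x\Big\{\mathcal L_\sigma(x,\lambda)+\frac1{2\beta}\|x-z\|^2\Big\}.\tag{3}$$

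Lu and Wei [6] set out to carry (1) over to (P) using (3), and stated a bound whose constant does not involve $A$. Their bound concerns a Lagrangian residual at the current multiplier, which can be negative. It also assumes that their weights $\alpha_k$ stay away from zero, which forces the steps to grow geometrically. Other $O(1/k^2)$ schemes omit the proximal term [7] or let their parameters grow [8–10]. Since (3) approaches (P) itself as $\beta,\sigma\to\infty$, the basic question is what can be achieved with *bounded* parameters.

Partial answers come from related oracle models.

- Lower bounds of order $1/k$ hold for first-order methods [11] and for proximal splitting [12]. They need a number of constraints at least proportional to $k$.
- Cutting planes give linear convergence with resolvent calls, at a speed governed by the total dimension [13].
- When only $m$ is small, cutting planes can be applied to the multiplier alone, with an accelerated inner method [14, 15]. This restores the unconstrained dependence on the accuracy up to logarithms, but multiplies the number of steps by at least $m$.

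A multiplier can be located with about $m\ln(1/\varepsilon)$ cuts. One might therefore hope that (1) returns, with a constant independent of $m$, after a number of steps polynomial in $m$. We show that it does not.

**Definition.** A *$(\beta,\sigma)$-method* is a deterministic procedure that knows all the data except $f$. In each call it chooses $z$, $\lambda$, a step in $(0,\beta]$ and a penalty in $[0,\sigma]$. It receives the exact solution $x^+$ of the corresponding subproblem (3) and the value $f(x^+)$. All other computation is free, and the output is an arbitrary point.

Penalty zero is allowed, so linearized methods that evaluate only the proximal mapping of $f$ are included.

**Assumption 1.** Problem (P) has a KKT pair $(\bar x,\bar\lambda)$, meaning $A\bar x=b$ and $A^\top\bar\lambda\in\partial f(\bar x)$. It satisfies $\|\bar x-x_0\|\le R$ and $\|\bar\lambda\|\le\rho/2$, where $x_0$ and $R,\rho>0$ are known.

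With $f^*=f(\bar x)$, we measure the error by
$$\mathcal E(x)=f(x)-f^*+\rho\|Ax-b\|.\tag{4}$$
Under Assumption 1, both $|f(x)-f^*|$ and $\frac\rho2\|Ax-b\|$ are at most $\mathcal E(x)$. Throughout, $c$ and $C$ denote positive absolute constants.

The results are as follows.

1. Suppose that $A$ has full row rank, $x_0$ is feasible, $n\ge m+4k$, and $k$ satisfies the threshold (10). Then every $(\beta,\sigma)$-method with $k$ calls has worst-case error at least
$$\frac{c\,mR^2}{\beta k^2\ln^6k}\tag{5}$$
(Theorem 2). To our knowledge, this is the first lower bound that grows polynomially with $m$ when $k$ is an arbitrarily large power of $m$.
2. With fixed $\beta,\sigma>0$, accuracy $\varepsilon$ is reached in $m+\sqrt{mR^2/(\beta\varepsilon)}$ calls, up to logarithmic factors (Theorem 1). Hence (5) is sharp up to logarithms.
3. Under the corresponding restrictions on $n$ and $k$, the same lower bound holds for deterministic first-order methods on smooth convex-concave functions with $m$ dual variables (Corollary 2).

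The upper bound is the easier half. It combines Güler's estimate with cutting planes on the multiplier, as in [14, 15], and with level bisection, as in [16].

The lower bound uses a resisting oracle [17] that maintains the interpolation inequalities for convex-concave functions [18]. The usual constructions spend a new dual direction at every call, and so end after about $m$ calls. We use nearly orthogonal random directions instead, in the spirit of Johnson and Lindenstrauss [19]. The resulting errors are removed at all earlier queries by a Whitney-type partition of unity [20]. Spencer's hyperbolic cosine argument [21] keeps these corrections small enough to preserve concavity.

Section 2 presents the algorithm and its complexity. Section 3 constructs the resisting oracle. Section 4 proves the lower bound, and Section 5 concludes.

## 2. An Accelerated PPA with Cutting Planes on the Multiplier

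Fix $\beta,\sigma>0$. Given $\lambda$ and $v$, a *run* starts from $\tilde x_0=v_0=v$ and computes, for $i=1,2,\dots$,
$$z_i=\frac{i-1}{i+1}\tilde x_{i-1}+\frac2{i+1}v_{i-1},\qquad \tilde x_i=x^+(z_i,\lambda),\qquad v_i=v_{i-1}+i(\tilde x_i-z_i).\tag{6}$$
The following estimate is a form of Güler's [3].

**Lemma 1.** *Under Assumption 1, for every $\lambda$ and $i\ge1$,*
$$\beta\,i(i+1)\big(\mathcal L_\sigma(\tilde x_i,\lambda)-f^*\big)+\|v_i-\bar x\|^2\le\|v_0-\bar x\|^2.\tag{7}$$

*Proof.* Put $F=\mathcal L_\sigma(\cdot,\lambda)-f^*$, so that $F(\bar x)=0$. The vector $g=(z_i-\tilde x_i)/\beta$ lies in $\partial F(\tilde x_i)$. Apply the subgradient inequality at $\tilde x_{i-1}$ with weight $\beta i(i-1)$, and at $\bar x$ with weight $2\beta i$. This gives
$$\begin{aligned}\beta i(i+1)F(\tilde x_i)-\beta i(i-1)F(\tilde x_{i-1})&\le2\beta i\langle g,v_{i-1}-\bar x\rangle-\beta^2i(i+1)\|g\|^2\\&\le\|v_{i-1}-\bar x\|^2-\|v_i-\bar x\|^2,\end{aligned}$$
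where the term with weight zero is omitted for $i=1$. Summing proves (7). □

The comparison point $\bar x$ and its value are the same for every $\lambda$. Progress made with one multiplier can therefore be kept when the multiplier changes. Write
$$P(x)=f(x)+\rho\|Ax-b\|,\qquad \Delta_0=\frac{R^2}{2\beta}+\frac{\rho^2}{2\sigma}.$$

**Cutting-plane accelerated PPA (CP-APPA):**

(i) Step 0: set $\hat x=x^+(x_0,0)$, $\Delta=\Delta_0$ and $\underline f=P(\hat x)-\Delta_0$.

(ii) Step 1: if $\Delta\le\varepsilon$, return $\hat x$. Otherwise begin a stage with $\delta=\Delta/4$, $\ell=\underline f+\delta$ and $v=x_0$. Let $D_0\subset\mathbb R^m$ be the ball about $0$ of radius $\rho+\sqrt{2\sigma\delta}$, and put
$$J=\Big\lceil3m\ln\Big(1+\frac{\rho}{\sqrt{2\sigma\delta}}\Big)\Big\rceil,\qquad T=J+\sqrt{\frac{JR^2}{\beta\delta}}.\tag{8}$$

(iii) Step 2: for $j=1,\dots,J$, do the following.

- Let $\lambda_j$ be the centroid of $D_{j-1}$. Perform a run from $v$ until $\mathcal L_\sigma(\tilde x_i,\lambda_j)\le\ell+\delta$.
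- Set $x_j=\tilde x_i$ and $v=v_{i-1}$.
- If $Ax_j=b$, set $\hat x=x_j$ and go to Step 4. Otherwise let $D_j=\{\lambda\in D_{j-1}:\langle\lambda-\lambda_j,Ax_j-b\rangle\le0\}$.

If at any moment the stage has used more than $T$ calls, set $\underline f=\ell$ and go to Step 4.

(iv) Step 3: find a probability vector $\pi$ minimizing $\sum_j\pi_jf(x_j)+\rho\|\sum_j\pi_j(Ax_j-b)\|$, and set $\hat x=\sum_j\pi_jx_j$.

(v) Step 4: replace $\Delta$ by $3\Delta/4$ and return to Step 1.

**Lemma 2.** *Under Assumption 1, $\underline f\le f^*$ and $P(\hat x)\le\underline f+\Delta$ at every entry to Step 1.*

*Proof.* Initially $\mathcal L_\sigma(\hat x,0)\le f^*+R^2/(2\beta)$ and $P(\hat x)\le\mathcal L_\sigma(\hat x,0)+\rho^2/(2\sigma)$. So both inequalities hold after Step 0.

Consider a stage with $f^*\le\ell$, and let $i_j$ be the number of calls made so far in its $j$th run. Lemma 1 at index $i_j-1$, summed over the runs, gives
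$$\beta\delta\sum_ji_j(i_j-1)\le R^2 .$$
By the Cauchy–Schwarz inequality, $\sum_ji_j\le T$. Hence a stage is abandoned only when $f^*>\ell$, and then both inequalities persist.

In every other case it suffices to show $P(\hat x)\le\ell+2\delta$. This is clear if some $x_j$ is feasible. Otherwise we use Grünbaum's theorem [22]: a cut through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume. By (8), $D_J$ then contains no ball of radius $\sqrt{2\sigma\delta}$.

Thus for each $\lambda'$ with $\|\lambda'\|\le\rho$, there are $\lambda$ and $j$ with $\|\lambda-\lambda'\|\le\sqrt{2\sigma\delta}$ and $\langle\lambda-\lambda_j,Ax_j-b\rangle>0$. It follows that
$$f(x_j)-\langle\lambda',Ax_j-b\rangle\le\mathcal L_\sigma(x_j,\lambda)+\frac{\|\lambda-\lambda'\|^2}{2\sigma}\le\ell+2\delta .$$
By the minimax theorem, the minimum in Step 3 is at most $\ell+2\delta$. Convexity of $f$ completes the proof. □

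**Theorem 1.** *Let Assumption 1 hold and put $\Lambda=\ln(2+\Delta_0/\varepsilon)$. Then CP-APPA returns a point with $\mathcal E(\hat x)\le\varepsilon$ after at most*
$$C\left(m\Lambda^2+\sqrt{\frac{m\Lambda R^2}{\beta\varepsilon}}\right)\tag{9}$$
*calls, all with the same $\beta$ and $\sigma$.*

*Proof.* The accuracy follows from Lemma 2. There are at most $C\Lambda$ stages. Each has $\delta>\varepsilon/4$, hence $J\le3m\Lambda+1$, and uses at most $T+1$ calls. The values $\delta^{-1/2}$ form a geometric sequence whose sum is at most $15\varepsilon^{-1/2}$. □

*Remark 1.* Theorem 1 counts subproblems. It makes no claim about the cost of computing centroids.

## 3. Construction of a Resisting Oracle

**Assumption 2.** The matrix $A$ has full row rank, $Ax_0=b$, and $n\ge m+4k$. With $s_{\min}$ the smallest singular value of $A$,
$$k\ge\max\left\{8,\ m,\ m^2\Big(\frac{\hat\sigma R^2}{\beta\rho^2}\Big)^{2/3}\right\},\qquad\text{where }\ \hat\sigma=\sigma+\frac m{\beta s_{\min}^2}.\tag{10}$$

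Fix a $(\beta,\sigma)$-method with $k$ calls. Each reply of the oracle commits us to two bounds on the Lagrangian: an affine lower bound at one multiplier, and a concave upper bound over all multipliers. The upper bounds may fall by a constant at each call. We tilt them in random directions, so that at one final multiplier they stay almost level.

### 3.1. Parameters

Let $p$ be the least integer with $2^p>k$, and let $N=2^p-1$. Then $p\ge4$ and $m\le k\le N<2k$. By adding idle calls, we may assume that the method makes exactly $N$ calls. Put
$$r=12\sqrt N,\quad r_l=\frac{2^l}{2m},\quad\eta=\sqrt{\frac{20p}m},\quad\mu=\frac{C_1p^6}m,\quad H=\frac{C_2p^6N}m.\tag{11}$$
Here $C_1$ is a sufficiently large absolute constant, and $C_2$ is sufficiently large in terms of $C_1$. No other constant depends on $C_2$.

Let $Y=\{y\in\mathbb R^m:\|y\|\le r\}$. Let $L$ be the least integer with $r_L\ge\sqrt{2p}\,r$. Then $L\le4p$.

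The substitutions
$$x=x_0+hx',\qquad f=\frac{h^2}\beta f',\qquad\lambda=g\lambda',\qquad A'=\frac{\beta g}hA,\qquad\sigma'=\frac{h^2}{\beta g^2}\sigma$$
turn (3) into a subproblem with step $1$. They preserve both $\hat\sigma R^2/(\beta\rho^2)$ and $\beta\mathcal E/R^2$. Choosing $h,g>0$ suitably, we may assume
$$x_0=0,\quad b=0,\quad\beta=1,\quad R=2H\sqrt{N+1},\quad\rho=2r.\tag{12}$$
Condition (10) then gives
$$\hat\sigma\le\frac{N^{3/2}}{m^3}\cdot\frac{144}{H^2}=\frac{144}{C_2^2\,p^{12}m\sqrt N}.\tag{13}$$

### 3.2. An Online Partition of Unity

The oracle will produce centers $q_0=0,q_1,\dots,q_N\in Y$. For $0\le l\le L$, define
$$h_{l,i}(y)=2\Big(1-\frac{\|y-q_i\|^2}{r_l^2}\Big)_+^p,\qquad T_{l,i}=\sum_{i'\le i}h_{l,i'},\qquad\phi_{l,i}=\chi(T_{l,i})-\chi(T_{l,i-1}),\tag{14}$$
where $\chi(s)=1-(1-s)_+^4$ and $T_{l,-1}=0$.

The functions $\phi_{l,i}$ are nonnegative and twice continuously differentiable, and $\sum_i\phi_{l,i}\le1$. Each $\phi_{l,i}$ vanishes outside the ball of radius $r_l$ about $q_i$. It depends only on $q_0,\dots,q_i$, so later centers do not change it.

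For $0\le l<L$, let $\Gamma_l$ be the set of triples $\gamma=(l,i,i')$ with $0\le i,i'\le N$. Put $\psi_\gamma=\phi_{l,i}\,\phi_{l+1,i'}$ and
$$v^t_\gamma=\begin{cases}q_i-q_{i'}&\text{if }i,i'\le t\text{ and }\|q_i-q_{i'}\|\le3r_l,\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.** *For every $y$ and $l$, we have $\sum_{\gamma\in\Gamma_l}\psi_\gamma(y)\le1$ and*
$$\sum_{\gamma\in\Gamma_l}\|\nabla^j\psi_\gamma(y)\|\le C\Big(\frac p{r_l}\Big)^j,\qquad j=1,2.\tag{15}$$
*If $y\in Y$ and $\|y-q_i\|\le r_0/\sqrt{2p}$ for some $i\le t$, then*
$$\Big\|y-\sum_\gamma\psi_\gamma(y)\,v^t_\gamma\Big\|\le r_0.\tag{16}$$

*Proof.* The first assertion is immediate. For (15), fix $y$ and $l$, and write $d_i=(1-\|y-q_i\|^2/r_l^2)_+$. Direct differentiation gives
$$\|\nabla^jh_{l,i}(y)\|\le8(p/r_l)^jd_i^{\,p-2},\qquad j=0,1,2.$$
Let $I=\{i:T_{l,i-1}(y)<1\}$, which is an initial segment. Then $\sum_{i\in I}d_i^p\le3/2$ and $|I|\le2^p$. Hölder's inequality yields $\sum_{i\in I}d_i^{\,p-2}\le6$.

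Now write
$$\phi_{l,i}=\int_0^1\chi'(T_{l,i-1}+s\,h_{l,i})\,h_{l,i}\,ds .$$
For $i\notin I$, this function and its first two derivatives vanish at $y$. For $i\in I$, the $j$th derivative of the argument of $\chi'$ has norm at most $48(p/r_l)^j$. Hence
$$\|\nabla^j\phi_{l,i}(y)\|\le C(p/r_l)^jd_i^{\,p-2}.$$
Summing over $i$ and applying the product rule proves (15).

Under the hypothesis of (16), $h_{l,i}(y)\ge2(1-\frac1{2p})^p\ge1$ for every $l$. Therefore $\sum_{i'\le t}\phi_{l,i'}(y)=1$. Put $\Pi_l=\sum_{i'\le t}\phi_{l,i'}(y)q_{i'}$. The function $\psi_\gamma$ vanishes when its two centers are more than $3r_l$ apart, so
$$\sum_{\gamma\in\Gamma_l}\psi_\gamma(y)v^t_\gamma=\Pi_l-\Pi_{l+1}.$$
The choice of $L$ gives $\phi_{L,0}=1$ on $Y$, so $\Pi_L=0$. Also $\|\Pi_0-y\|\le r_0$. Summing over $l$ proves (16). □

### 3.3. The Replies

A *state* $S$ consists of:

- a point $\xi\in\ker A$ and a number $\kappa$;
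- vectors $Z^s\in\mathbb R^m$ and numbers $K^s\in[0,1]$, for $0\le s\le N$;
- a number $W_\gamma$ for each triple $\gamma$.

For $B\subset\{0,\dots,N\}$, write $Z^B=\sum_{s\in B}Z^s$ and $K^B=\sum_{s\in B}K^s$. The full sums are denoted by $Z$ and $K$. The state defines the function
$$u(y)=-\kappa+\langle Z,y\rangle-\sum_\gamma W_\gamma\psi_\gamma(y)-\frac\mu2\|y\|^2.\tag{17}$$
A convex combination of states defines the same convex combination of their functions.

All entries of the initial state $S_0$ are zero. Call $t$ produces a state $S_t$, whose entries and function carry the subscript $t$. Entries with an index larger than $t$ are still zero in $S_t$, so $u_t$ involves only known centers.

A *dyadic interval* is a subset of $\{0,\dots,N\}$ of the form $\{i2^j,\dots,(i+1)2^j-1\}$. The procedure below uses vectors $\zeta_1,\dots,\zeta_N\in\mathbb R^m$, which are chosen in Lemma 6.

**Reply to the $t$th call $(z_t,\lambda_t,\beta_t,\sigma_t)$:**

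(i) Step 1: choose a unit vector $e_t\in\ker A$ orthogonal to $z_1,\dots,z_t$ and to $e_1,\dots,e_{t-1}$. Put
$$\Sigma_t=\sigma_tI+(\beta_tAA^\top)^{-1},\qquad w_t=\lambda_t+(\beta_tAA^\top)^{-1}Az_t.\tag{18}$$
The call is *long* if $\beta_t>1/m$, and *short* otherwise.

For a long call, let $q_t$ minimize $\|y-w_t\|_{\Sigma_t^{-1}}$ over $Y$. For each $j<t$, let $\zeta_{t,j}$ be the projection of $\zeta_t$ onto the orthogonal complement of the vectors
$$\sum_{s<t}\zeta_s,\qquad Z_j^B\quad(B\ni t\text{ dyadic}),\qquad\sum_{\gamma\in\Gamma_l}\sinh(\nu_lW_{j,\gamma})\,v^t_\gamma\quad(0\le l<L),\tag{19}$$
where $\nu_l=1/(9L\eta^2r_l^2)$. There are at most $6p$ such vectors.

(ii) Step 2: for $\theta\in[0,1]$, put $\tau=(\beta_t\theta-1/m)_+$. For each $j<t$, obtain a *candidate* $S_j^\theta$ from $S_j$ by the changes
$$\begin{aligned}&\xi\leftarrow\xi+\beta_t\theta\Big(e_t+3\sum_{i<t}e_i\Big),\qquad\kappa\leftarrow\kappa+\beta_t(3\theta-\theta^2),\\&Z^t\leftarrow\tau\zeta_{t,j},\qquad K^t\leftarrow\tau,\qquad W_\gamma\leftarrow\operatorname{sh}\Big(W_\gamma+\tau\langle\zeta_{t,j},v^t_\gamma\rangle,\ \frac{\tau^2}{2L}\Big).\end{aligned}\tag{20}$$
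Here $\operatorname{sh}(x,d)=\operatorname{sign}(x)(|x|-d)_+$. For a short call $\tau=0$, so only $\xi$ and $\kappa$ change.

(iii) Step 3: consider the problem
$$\max_{\omega,\ y\in Y}\ \min_{j<t}\Big\{u_j^\theta(y)+\langle\omega,\xi_j^\theta-z_t\rangle-\frac{\beta_t}2\|\omega\|^2-\frac12\|y-w_t\|^2_{\Sigma_t^{-1}}\Big\},\tag{21}$$
where $\omega$ ranges over nonnegative combinations of $e_1,\dots,e_{t-1}$. Write $|\omega|$ for the sum of the coefficients of such a combination. Let $(\omega(\theta),y(\theta))$ be the maximizer.

If $|\omega(0)|\ge1$, take $\theta=0$. Otherwise take $\theta\in(0,1]$ with $|\omega(\theta)|+\theta=1$.

Write the minimum in (21) as a minimum over probability vectors, and let $\pi$ complete the maximizer to a saddle point.(iv) Step 4: set
$$S_t=\sum_{j<t}\pi_jS_j^\theta,\qquad\omega_t=\omega(\theta)+\theta e_t,\qquad y_t=y(\theta),\qquad c_t=u_t(y_t)+\langle\omega_t,\xi_t\rangle.\tag{22}$$
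For a short call, set $q_t=y_t$. With $a_t=\Sigma_t^{-1}(w_t-y_t)$, return the point and value
$$x_t^+=z_t+\beta_t\omega_t+\beta_tA^\top(\lambda_t-y_t-\sigma_ta_t),\qquad F_t=u_t(y_t)+\langle y_t,a_t\rangle.\tag{23}$$

The procedure continues as long as every long call satisfies
$$\|\zeta_{t,j}\|^2\le2,\qquad|\langle\zeta_{t,j},v^t_\gamma\rangle|\le\eta\|v^t_\gamma\|\qquad\text{for all }j<t\text{ and all }\gamma.\tag{24}$$
Lemmas 4 and 5 assume (24) up to the call under consideration.

**Lemma 4.** *Every state and every candidate satisfies*
$$\|Z^B\|^2\le2K^B\quad(B\text{ dyadic}),\qquad|W_\gamma|\le\frac{Cp^3r_l^2}m\quad(\gamma\in\Gamma_l).\tag{25}$$
*Its function $u$ is concave, and $\|\nabla u\|\le Cp^6\sqrt N$ on $Y$. Step 3 is well defined.*

*Proof.* By the orthogonality in (19), the change (20) increases $\|Z^B\|^2$ by $\tau^2\|\zeta_{t,j}\|^2\le2\tau$ when $t\in B$. It increases $K^B$ by $\tau$. Convex combinations also preserve the first inequality in (25).

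For the second inequality, let $\Phi_l=\sum_{\gamma\in\Gamma_l}\cosh(\nu_lW_\gamma)$. Suppose $\tau>0$, and write
$$\nu=\nu_l,\qquad D=3\tau\eta r_l,\qquad d=\frac{\tau^2}{2L},\qquad\epsilon_\gamma=\tau\langle\zeta_{t,j},v^t_\gamma\rangle .$$
Then $|\epsilon_\gamma|\le D$ by (24), and $\nu^2D^2/2=\nu d$. Convexity on $[-D,D]$ gives
$$\cosh\big(\nu(W_\gamma+\epsilon_\gamma)\big)\le\cosh(\nu W_\gamma)\cosh(\nu D)+\frac{\epsilon_\gamma}D\sinh(\nu W_\gamma)\sinh(\nu D).$$
The last terms sum to zero over $\Gamma_l$ by (19). Moreover, $\cosh(\nu D)\le e^{\nu^2D^2/2}=e^{\nu d}$, and for every real $x$,
$$\cosh\big(\nu\operatorname{sh}(x,d)\big)\le e^{-\nu d}\cosh(\nu x)+1 .$$
Thus (20) increases $\Phi_l$ by at most $|\Gamma_l|=(N+1)^2$.

Since $\Phi_l$ is convex, induction gives $\Phi_l\le(t+1)(N+1)^2$ for $S_t$ and for the candidates of call $t$. Therefore $|W_\gamma|\le\nu_l^{-1}\ln(2(N+1)^3)$, which proves (25).

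Let $\Psi=\sum_\gamma W_\gamma\psi_\gamma$. We have $L\le4p$ and $r_L\le C\sqrt{pN}$, so Lemma 3 and (25) give
$$|\Psi|\le\frac{Cp^4N}m,\qquad\|\nabla\Psi\|\le\frac{Cp^5\sqrt N}m,\qquad\|\nabla^2\Psi\|\le\frac{Cp^6}m.\tag{26}$$
These constants do not depend on $C_1$. For large $C_1$, the function $u$ is therefore concave. The gradient bound follows from (26) and $\|Z\|^2\le2K\le2N$.

The objective of (21) is now strongly concave in $(\omega,y)$ and jointly continuous in $(\theta,\omega,y)$. Its maximizer is unique and bounded uniformly in $\theta$, hence continuous in $\theta$. The intermediate value theorem supplies $\theta$, and the minimax theorem supplies $\pi$. □

The next lemma says that each lower bound is compatible with every upper bound, earlier or later.

**Lemma 5.** *For every call $i$ and every state $S_j$,*
$$c_i\le u_j(y_i)+\langle\omega_i,\xi_j\rangle.\tag{27}$$

*Proof.* We first show that
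$$\|y_t-q_t\|\le r_0/\sqrt{2p}.\tag{28}$$
This is trivial for a short call. For a long call, $\|\Sigma_t\|\le\hat\sigma$. The point $y_t$ maximizes $u_t(y)-\frac12\|y-w_t\|^2_{\Sigma_t^{-1}}$ over $Y$. Adding its optimality condition to that of $q_t$ gives
$$\|y_t-q_t\|^2_{\Sigma_t^{-1}}\le\langle\nabla u_t(y_t),y_t-q_t\rangle .$$
Hence $\|y_t-q_t\|\le Cp^6\sqrt N\,\hat\sigma$. By (13), this implies (28) when $C_2$ is large.

Next, let $\theta$ be the value chosen at call $t$, and let $i\le t$ and $j<t$. If $\tau>0$, then (16), (20), (24) and (28) yield
$$\big|u_j^\theta(y_i)-u_j(y_i)+\beta_t(3\theta-\theta^2)\big|\le\sqrt2\,\tau r_0+\frac{\tau^2}2\le\tau\Big(\tau+\frac1m\Big)\le\beta_t\theta^2 .$$
The term $\tau^2/2$ accounts for the shrinkage on the $L$ levels. If $\tau=0$, the left side is zero. In either case,
$$-3\beta_t\theta\le u_j^\theta(y_i)-u_j(y_i)\le-\beta_t(3\theta-2\theta^2).\tag{29}$$

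We now prove (27) by induction on $t=\max\{i,j\}$. For $i=j=t$, it is the definition of $c_t$.

Let $i<t$. The vector $\omega_i$ is a nonnegative combination of $e_1,\dots,e_i$ with $|\omega_i|\ge1$. Thus $\langle\omega_i,\xi_j^\theta-\xi_j\rangle\ge3\beta_t\theta$. By the left inequality in (29), every candidate satisfies (27), and so does $S_t$.

Finally, let $i=t$ and $j<t$. The saddle point property gives
$$c_t\le u_j^\theta(y_t)+\langle\omega_t,\xi_j^\theta\rangle,$$
because the $e_t$ component contributes equally for all $j$. If $\theta=0$, this is (27). Otherwise $|\omega(\theta)|=1-\theta$, and
$$\langle\omega_t,\xi_j^\theta-\xi_j\rangle=\beta_t\theta\big(\theta+3(1-\theta)\big)=\beta_t(3\theta-2\theta^2).$$
The right inequality in (29) completes the proof. □

## 4. The Lower Bound on the Convergence Rate

It remains to find one multiplier at which all the functions $u_j$ are large.

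**Lemma 6.** *The vectors $\zeta_1,\dots,\zeta_N$ can be chosen so that (24) holds at every long call, and some $y^*\in Y$ satisfies*
$$u_j(y^*)\ge-H,\qquad0\le j\le N.\tag{30}$$

*Proof.* Let $C_0$ be a sufficiently large absolute constant. If $m<C_0p$, take all $\zeta_t=0$ and $y^*=0$. Then (24) holds, all $W_\gamma$ vanish, and $u_j(0)=-\kappa_j\ge-3N\ge-H$ for large $C_2$.

Suppose $m\ge C_0p$. Draw the $\zeta_t$ independently from $\mathcal N(0,I/m)$, and stop the procedure if (24) fails. Call $(B,B')$ a *sibling pair* if $B$ and $B'$ are the left and right halves of a dyadic interval. Write $\zeta^{B'}=\sum_{t\in B'}\zeta_t$. Besides (24), we require
$$\|\zeta_{t,j}\|^2\ge\tfrac12\ \text{ at long calls},\qquad\Big\|\sum_t\zeta_t\Big\|^2\le2N,\tag{31}$$
and, for every sibling pair,
$$|\langle Z_j^B,\zeta^{B'}\rangle|\le\eta\sqrt{|B|}\,\|Z_j^B\|\qquad(j\le\max B).\tag{32}$$

The vectors (19) and $v^t_\gamma$ are determined by $\zeta_1,\dots,\zeta_{t-1}$. Conditionally on these, $\langle\zeta_{t,j},v^t_\gamma\rangle$ is a centered Gaussian with variance at most $\|v^t_\gamma\|^2/m$. In (32), $Z_j^B$ is independent of $\zeta^{B'}$. So each inner product condition fails with probability at most $2e^{-10p}$. There are at most $2^{5p+1}$ such conditions.

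Conditionally on the past, $m\|\zeta_{t,j}\|^2$ is chi-square with between $m-6p$ and $m$ degrees of freedom. Also $(m/N)\|\sum_t\zeta_t\|^2$ is chi-square with $m$ degrees of freedom. Each of the at most $2N^2+1$ norm conditions therefore fails with probability at most $e^{-cm}$.

For large $C_0$, the failure probabilities sum to less than one. Fix an outcome satisfying all the conditions, and put
$$y^*=8\sum_{t=1}^N\zeta_t .$$
By (31), $y^*\in Y$.

By (19) and (31),
$$\Big\langle\zeta_{s,j},\sum_{t\le s}\zeta_t\Big\rangle=\|\zeta_{s,j}\|^2\ge\frac12 .$$
Since linear inequalities survive convex combinations, every state satisfies
$$\Big\langle Z^s,\sum_{t\le s}\zeta_t\Big\rangle\ge\frac{K^s}2 .\tag{33}$$

Every state also satisfies, for every sibling pair,
$$\langle Z^B,\zeta^{B'}\rangle\ge-\eta\sqrt{2|B|K^B}.\tag{34}$$
For $S_j$ with $j\le\max B$, this follows from (25) and (32). For a later state, $(Z^B,K^B)$ is a convex combination of the corresponding pairs of those earlier states. Then (34) follows from concavity of the square root.

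Each pair $s<t$ lies in $B\times B'$ for exactly one sibling pair. Sum (33) over $s$ and (34) over the sibling pairs, applying the Cauchy–Schwarz inequality for each of the $p$ sizes of $B$. This gives
$$\langle Z,y^*\rangle\ge4K-8p\eta\sqrt{(N+1)K}\ge3K-16p^2\eta^2(N+1).$$

Each change (20) increases $\kappa$ by at most $3\tau+3/m$, so $\kappa\le3K+3N/m$. Together with (17) and (26), this yields
$$u(y^*)\ge-\frac{3N}m-16p^2\eta^2(N+1)-\frac{Cp^4N}m-\frac{\mu r^2}2\ge-H$$
for sufficiently large $C_2$. □

We can now prove the main result.

**Theorem 2.** *Let $A,b,x_0,\beta,\sigma,R,\rho$ and $k$ satisfy Assumption 2. For every $(\beta,\sigma)$-method that makes at most $k$ calls, there is a finite, convex, piecewise linear $f$ satisfying Assumption 1 for which the output $\hat x$ obeys*
$$\mathcal E(\hat x)\ \ge\ f(\hat x)-\langle\bar\lambda,A\hat x-b\rangle-f^*\ \ge\ \frac{c\,mR^2}{\beta k^2\ln^6k}.\tag{35}$$
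*Here $c>0$ is an absolute constant.*

*Proof.* Use the normalization (12), and answer the calls as in Section 3.3 with the vectors from Lemma 6. Let $\hat x$ be the output. Choose a unit vector $e_{N+1}\in\ker A$ orthogonal to $\hat x$, to $z_1,\dots,z_N$ and to $e_1,\dots,e_N$. All these choices are possible because $\dim\ker A\ge4k\ge2N+2$.

Put $\ell_i(x)=c_i-\langle\omega_i,x\rangle+\langle y_i,Ax\rangle$ and define
$$f(x)=\max\Big\{\max_{1\le i\le N}\ell_i(x),\ \ -H-\langle e_{N+1},x\rangle+\langle y^*,Ax\rangle,\ \ -2H+\langle y^*,Ax\rangle\Big\}.\tag{36}$$

*The replies are correct for $f$.* Equations (18) and (23) give $Ax_t^+=a_t$. The optimality condition for $\omega$ in (21) reads
$$\beta_t\langle e_i,\omega_t\rangle=\langle e_i,\xi_t-z_t\rangle_+\qquad(i<t).$$
We also have $\langle e_t,x_t^+\rangle=\beta_t\theta=\langle e_t,\xi_t\rangle$. For $i>t$, both $x_t^+$ and $\xi_t$ are orthogonal to $e_i$. Hence
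$$\langle e_i,x_t^+\rangle\ge\langle e_i,\xi_t\rangle\ \text{ for all }i,\qquad\langle\omega_t,x_t^+\rangle=\langle\omega_t,\xi_t\rangle.\tag{37}$$

The optimality condition for $y$ in (21), together with concavity of $u_t$, gives
$$u_t(y)+\langle y,a_t\rangle\le F_t\qquad(y\in Y).\tag{38}$$
By (37), (27) and (38), for every $i$,
$$\ell_i(x_t^+)\le c_i-\langle\omega_i,\xi_t\rangle+\langle y_i,a_t\rangle\le u_t(y_i)+\langle y_i,a_t\rangle\le F_t,$$
with equality throughout for $i=t$. At $x_t^+$, the last two pieces of (36) are at most
$$-H+\langle y^*,a_t\rangle\le u_t(y^*)+\langle y^*,a_t\rangle\le F_t .$$

Thus $f(x_t^+)=F_t$ and $-\omega_t+A^\top y_t\in\partial f(x_t^+)$. With this subgradient, (23) is exactly the optimality condition of the $t$th subproblem. The method is deterministic, so on this $f$ it makes the same calls and returns $\hat x$.

*The solution.* Let $\bar x=2H\sum_{i=1}^{N+1}e_i$ and $\bar\lambda=y^*$. Then $A\bar x=0$, $\|\bar x\|=R$ and $\|\bar\lambda\|\le\rho/2$.

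Inequality (27) with $j=0$ gives $c_i\le0$. Since $|\omega_i|\ge1$, we obtain $\ell_i(\bar x)\le-2H$. The middle piece of (36) equals $-3H$ at $\bar x$, so the last piece is active there. Hence $A^\top\bar\lambda\in\partial f(\bar x)$, Assumption 1 holds, and $f^*=-2H$.

*The error.* By (36),
$$f(x)-\langle\bar\lambda,Ax\rangle-f^*\ge H-\langle e_{N+1},x\rangle\qquad\text{for all }x.\tag{39}$$
At $x=\hat x$, the right side equals
$$H=\frac{R^2}{4\beta H(N+1)}=\frac{mR^2}{4C_2\,\beta\,p^6N(N+1)} .$$
Since $N+1\le2k$ and $p\le\log_2(2k)$, this proves the second inequality in (35). The first follows from $\|\bar\lambda\|\le\rho$. □

*Remark 2.* If $\beta\rho^2\ge m^{3/2}\hat\sigma R^2$, then (10) reduces to $k\ge\max\{8,m\}$. The upper bound (9) depends on $\rho$ only logarithmically. Also, the starting point in Theorem 2 is feasible, as assumed in [6].

We record the matching bounds for normalized data.

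**Corollary 1.** *Let $\beta=\sigma=R=\rho=1$, $AA^\top=I$ and $Ax_0=b$. Let $\mathcal E_k^*$ be the infimum, over $(1,1)$-methods with $k$ calls, of the worst-case error under Assumption 1. There is an absolute constant $k_0$ such that, for $k\ge\max\{k_0,2m^3\}$ and $n\ge m+4k$,*
$$\frac{c\,m}{k^2\ln^6k}\le\mathcal E_k^*\le\frac{C\,m\ln k}{k^2}.\tag{40}$$

*Proof.* Here $\hat\sigma=1+m$, so (10) holds and Theorem 2 gives the lower bound.

For the upper bound, apply Theorem 1 with $\varepsilon=C'm\ln k/k^2$. Then $\Lambda\le3\ln k$. Since $m\le k^{1/3}$, the count (9) is at most $k$ when $C'$ and $k_0$ are large. □

*Remark 3.* For no fixed $d\ge1$ can $(1,1)$-methods solve all these problems within
$$O\big((m^d+\varepsilon^{-1/2})\ln^d(1/\varepsilon)\big)$$
calls, uniformly in $m$ and $n$. Indeed, take $k=\lceil2m^{d+3}\rceil$ and let $\varepsilon$ be half the lower bound in (40). The proposed count is then less than $k$ for large $m$. So no initial phase of length polynomial in $m$ restores the rate (1) with a constant independent of $m$.

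The construction also extends the first-order lower bound of Ouyang and Xu [11] to the range where the number of steps exceeds the dual dimension.

**Corollary 2.** *Let $M>0$, $k\ge\max\{8,m,m^2(2R^2/\rho^2)^{2/3}\}$ and $n\ge m+4k$. Consider a deterministic method that evaluates a function $G$ and its gradient at $k$ points of $\mathbb R^n\times\mathbb R^m$, and returns $(\hat x,\hat\lambda)$. There is a convex-concave $G$ with $M$-Lipschitz gradient and a saddle point satisfying $\|\bar x\|\le R$ and $\|\bar\lambda\|\le\rho/2$, such that*
$$G(\hat x,\bar\lambda)-G(\bar x,\hat\lambda)\ge\frac{c\,mMR^2}{k^2\ln^6k}.\tag{41}$$

*Proof.* Take $\beta=\sigma=1/M$, $A=M\sqrt m\,[\,I\ \ 0\,]$, $x_0=0$ and $b=0$. Then $\hat\sigma=2\sigma$, and Assumption 2 holds.

Let $G(z,\lambda)$ be the optimal value of (3). It is convex-concave, with gradient $(M(z-x^+),-Ax^+)$. The map $(z,\lambda)\mapsto(x^+,\lambda-\sigma Ax^+)$ is the resolvent of a maximal monotone operator [2]. The identity minus this map is therefore nonexpansive, so $\nabla G$ is $M$-Lipschitz. The gradient vanishes at each KKT pair, which is thus a saddle point of $G$.

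One call to (3) provides $G$ and $\nabla G$, so the given method is a $(\beta,\sigma)$-method. Take $f$ from Theorem 2. In the normalization (12), inequality (39) gives
$$G(\hat x,\bar\lambda)-f^*\ge\min_x\Big\{H-\langle e_{N+1},x\rangle+\tfrac12\|x-\hat x\|^2\Big\}=H-\tfrac12\ge\tfrac H2 .$$
Finally, $G(\bar x,\hat\lambda)\le\mathcal L_\sigma(\bar x,\hat\lambda)=f^*$. Undoing the normalization proves (41). □

## 5. Conclusions

Güler's acceleration survives linear constraints with fixed step and penalty parameters, at a price. For deterministic methods in high dimension, and beyond the stated threshold on $k$, the optimal error is $mR^2/(\beta k^2)$ up to logarithmic factors. The constraints therefore multiply the number of proximal steps by about $\sqrt m$, and this cost cannot be confined to an initial phase of polynomial length.

Two questions remain open. The resisting oracle depends on the method, so the lower bound says nothing about randomized methods. There is also a logarithmic gap in (40), which hides the dependence on $m$ once $\ln k$ exceeds $m^{1/6}$. In particular, the optimal constant for fixed $m$ as $k\to\infty$ is not determined here.

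## Data Availability

No data were used in this study.
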